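# A SHORT PROOF OF BAYESIAN ADAPTATION IN THE INFINITE-DIMENSIONAL NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

Let the coordinates of the mean of an infinite-dimensional normal distribution have independent $N(0,i^{-(2q+1)})$ priors, and let the smoothness $q$ have a prior $\lambda$. Belitser and Ghosal proved that, when $\lambda$ is carried by a discrete set, the posterior converges at the minimax rate for every Sobolev smoothness $q_0$ charged by $\lambda$. We give a short proof directly from Bayes' formula, using one Gaussian integral and the inequalities of Jensen and Markov. It needs no tests, entropy bounds, small ball estimates or general theorem on posterior convergence. The proof applies to any $\lambda$ with an atom at $q_0$, and gives convergence uniformly over Sobolev ellipsoids of any fixed radius. One further step covers every $\lambda$ having a density bounded away from zero near $q_0$.

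*AMS subject classifications.* Primary 62G20; secondary 62C10, 62G05.

*Key words and phrases.* Adaptation, Gaussian sequence model, hierarchical prior, marginal likelihood, posterior convergence rate.

## 1. Introduction

Let $X=(X_1,X_2,\dots)$ have independent coordinates $X_i\sim N(\theta_i,n^{-1})$, where the sequence $\theta\in\ell_2$ is to be estimated, and denote the law of $X$ by $P_\theta$. This is the problem of recovering a signal in Gaussian white noise, written in an orthonormal basis. The smoothness of the signal is measured by the ellipsoids

$$\Theta_q(Q)=\Big\{\theta:\sum_{i=1}^\infty i^{2q}\theta_i^2\le Q\Big\},\qquad q,Q>0.$$

Pinsker (1980) found the asymptotic minimax risk over $\Theta_q(Q)$, which corresponds to the rate $n^{-q/(2q+1)}$ in the $\ell_2$ norm. Zhao (2000) showed that this rate is attained by the posterior mean for the prior

$$\Pi_q=\bigotimes_{i=1}^\infty N(0,i^{-(2q+1)}).$$

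When $q$ is unknown, one chooses a probability measure $\lambda$ on $(0,\infty)$ and uses the mixture

$$\Pi=\int\Pi_q\,d\lambda(q).\tag{1.1}$$

The main theorem of Belitser and Ghosal (2003), their Theorem 3.1, concerns a $\lambda$ carried by a countable set with no accumulation point in $(0,\infty)$. It says that if $\lambda\{q_0\}>0$ and the true mean lies in some $\Theta_{q_0}(Q)$, then the posterior converges at the rate $n^{-q_0/(2q_0+1)}$. Their proof takes nine lemmas and uses three different methods. Values $q<q_0$ are removed by estimating Bayes factors, and $q=q_0$ is handled by Zhao's risk bound. For $q>q_0$ the posterior is first confined to an ellipsoid. The general theorem of Ghosal, Ghosh and van der Vaart (2000) is then applied, with the help of an entropy bound and a small ball estimate.

Several later papers treat this prior when $\lambda$ has a density. Knapik, Szabó, van der Vaart and van Zanten (2016) analyzed the marginal likelihood as a function of $q$ and obtained the rate up to a logarithmic factor. Rousseau and Szabó (2017) developed a general theory based on tests and small ball probabilities, and applied it to a truncated version of $\Pi_q$. Using that theory, Agapiou and Savva (2024, Theorem 2.3) obtained the exact rate, uniformly over ellipsoids, when $\lambda$ is supported on a compact interval around $q_0$ and has a density bounded below there. For an account of adaptation by prior mass and testing, see Ghosal and van der Vaart (2017, Chapter 10). Tests can be avoided if the likelihood is raised to a power less than one, as in Agapiou, Castillo and Egels (2026), but this changes the posterior.

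Our purpose is to prove the theorem of Belitser and Ghosal, at full strength, by a direct calculation. We cut the coordinates at $N\approx n^{1/(2q_0+1)}$. The likelihood of the first $N$ coordinates is divided by its *maximum*, and that of the remaining coordinates by its value at the *true mean*. The posterior is unchanged, but the expectation of the normalized likelihood becomes an explicit Gaussian function of $\theta$. As a result, the numerator in Bayes' formula has a small expectation for all $q>0$ at once, and a first moment bound suffices for the denominator. Beyond elementary probability, the only result quoted is the formula for the likelihood ratio. Discreteness of $\lambda$ is never used. The convergence is also uniform over whole ellipsoids, whereas the original argument gave local uniformity.

Several elements of the argument have precedents. Bounding the numerator and denominator separately goes back to Schwartz (1965), and Jensen's inequality is used as in Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000). The division of the priors into rough and smooth ones is due to Belitser and Ghosal. Cutting at the effective dimension is standard; see, for example, Gao and Zhou (2016). Giné and Nickl (2011) and Ray (2013) replaced entropy bounds by tests built from projection estimators, and our normalizing factor may be viewed as a smooth substitute for such a test. The extension of that method to mixtures of priors by Gugushvili, van der Vaart and Yan (2020) is the closest argument known to us. It requires the construction of tests and the verification of prior mass and approximation conditions, which are replaced here by Gaussian integrals. Direct estimates of Bayes' formula were used for other priors by Hoffmann, Rousseau and Schmidt-Hieber (2015) and Gao, van der Vaart and Zhou (2020).

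Section 2 introduces the normalized likelihood and records some formulas for a fixed $q$. Section 3 states the theorem and derives it from two lemmas, which are proved in Section 4. Section 5, which is not needed for the main result, treats priors without an atom at $q_0$.

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, $\theta_0=(\theta_{10},\theta_{20},\dots)$ is the true mean, and $P$ and $E$ denote probability and expectation under $P_{\theta_0}$.

## 2. Fixed smoothness

Fix $q_0,Q>0$ and $\theta_0\in\Theta_{q_0}(Q)$. Put

$$N=\lceil n^{1/(2q_0+1)}\rceil,\qquad v_i=v_i(q)=n\,i^{-(2q+1)}.$$

Thus $v_i$ is the variance of $\sqrt n\,\theta_i$ under $\Pi_q$, and it is nonincreasing in both $i$ and $q$. For a sequence $x$, write $x'=(x_i)_{i\le N}$ for its head and $x''=(x_i)_{i>N}$ for its tail. From $n\le N^{2q_0+1}$, and by comparing a sum with an integral, we get

$$v_N(q_0)\le1,\qquad n\|\theta_0''\|^2\le nN^{-2q_0}Q\le QN,\qquad \sum_{i>N}v_i(q)\le\frac{Nv_N(q)}{2q}.\tag{2.1}$$

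Let $Z=\sqrt n(X-\theta_0)$ and $h=\sqrt n(\theta-\theta_0)$. Under $P$, the $Z_i$ are independent standard normal variables. The Cameron–Martin formula [Bogachev (1998), Section 2.4] states that, for $\theta\in\ell_2$, the measures $P_\theta$ and $P_{\theta_0}$ are equivalent, with

$$\frac{dP_\theta}{dP_{\theta_0}}=\exp\big[\langle Z,h\rangle-\tfrac12\|h\|^2\big].$$

Here $\langle Z,h\rangle=\sum_i Z_ih_i$ converges almost surely and has law $N(0,\|h\|^2)$ under $P$. We set such series equal to $0$ where they diverge, which makes them jointly measurable in $(X,\theta)$.

Multiply the likelihood ratio by $\exp[-\frac12\|Z'\|^2]$. The result is $L=HT$, where

$$H(\theta)=\exp\big[-\tfrac12\|Z'-h'\|^2\big],\qquad T(\theta)=\exp\big[\langle Z'',h''\rangle-\tfrac12\|h''\|^2\big].$$

The multiplier does not involve $\theta$, so Bayes' formula reads

$$\Pi(A\mid X)=\frac{\int_AL\,d\Pi}{\int L\,d\Pi}\qquad P\text{-almost surely}.\tag{2.2}$$

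The Gaussian integral we need is the following. If $\xi\sim N(a,s)$ and $1+ts>0$, then completing the square gives

$$\mathbb E\,e^{-t\xi^2/2}=(1+ts)^{-1/2}\exp\Big[-\frac{ta^2}{2(1+ts)}\Big].\tag{2.3}$$

For fixed $\theta$, the variables $H$ and $T$ are independent, $ET=1$, and $Z_i-h_i\sim N(-h_i,1)$. Hence

$$EL(\theta)=EH(\theta)=2^{-N/2}e^{-\|h'\|^2/4}.\tag{2.4}$$

For fixed $X$, the variables $Z_i-h_i=\sqrt n(X_i-\theta_i)$ are independent $N(\sqrt nX_i,v_i)$ under $\Pi_q$. Hence

$$\int H\,d\Pi_q=\prod_{i\le N}(1+v_i)^{-1/2}\exp\Big[-\frac{nX_i^2}{2(1+v_i)}\Big].\tag{2.5}$$

## 3. Discrete spectrum adaptation

Let $\Pi$ be the prior (1.1). Given a sequence $M_n\to\infty$, set

$$A_n=\{\theta:n^{q_0/(2q_0+1)}\|\theta-\theta_0\|>M_n\}.$$

**THEOREM 3.1.** *Let $\lambda$ be a probability measure on $(0,\infty)$ with $\lambda_0=\lambda\{q_0\}>0$. Then for every $Q>0$ and every sequence $M_n\to\infty$,*

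$$\sup_{\theta_0\in\Theta_{q_0}(Q)}E\,\Pi(A_n\mid X)\to0.\tag{3.1}$$

This contains Theorem 3.1 of Belitser and Ghosal (2003). Indeed, any $\theta_0$ with $\sum_i i^{2q_0}\theta_{i0}^2<\infty$ belongs to some $\Theta_{q_0}(Q)$, and convergence in mean implies convergence in probability.

We shall see that the denominator in (2.2) is at least $e^{-O_P(N)}$, while the expected numerator is eventually below $e^{-cN}$ for every $c$. The two lemmas make this precise.

**LEMMA 3.1.** *There are a constant $C$, depending only on $q_0$ and $Q$, and for each $n$ a random variable $W\ge0$ such that*

$$\int L\,d\Pi_{q_0}\ge e^{-W}\qquad\text{and}\qquad EW\le CN.$$

**LEMMA 3.2.** *There are a sequence $\omega_n\to\infty$ and an integer $n_0$, depending only on $q_0$, $Q$ and $(M_n)$, such that for $n\ge n_0$ and every $q>0$,*

$$E\int_{A_n}L\,d\Pi_q\le e^{-\omega_nN}.$$

**PROOF OF THEOREM 3.1.** Take $n\ge n_0$ so large that $\omega_n>0$. On the event $\{W\le\omega_nN/2\}$, the denominator in (2.2) is at least $\lambda_0e^{-\omega_nN/2}$. Integrating Lemma 3.2 with respect to $\lambda$ shows that the numerator for $A=A_n$ has expectation at most $e^{-\omega_nN}$. By Markov's inequality,

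$$
\begin{aligned}
E\,\Pi(A_n\mid X)&\le P(W>\omega_nN/2)+\lambda_0^{-1}e^{\omega_nN/2}e^{-\omega_nN}\\
&\le\frac{2C}{\omega_n}+\lambda_0^{-1}e^{-\omega_nN/2}.
\end{aligned}\tag{3.2}
$$

The last expression does not depend on $\theta_0$ and tends to zero. □

## 4. Proof of Lemmas 3.1 and 3.2

All exchanges of expectation and integration below involve nonnegative functions.

**PROOF OF LEMMA 3.1.** Define the nonnegative random variables

$$U_q=-\log\int H\,d\Pi_q,\qquad V_q=\int|\log T|\,d\Pi_q.$$

The head and tail of $\theta$ are independent under $\Pi_q$, so Jensen's inequality gives

$$\int L\,d\Pi_q=\int H\,d\Pi_q\int T\,d\Pi_q\ge e^{-U_q-V_q}.\tag{4.1}$$

Take $q=q_0$ and $W=U_{q_0}+V_{q_0}$.

For $i\le N$ we have $1+v_i\le2(N/i)^{2q_0+1}$. Also $\sum_{i\le N}\log(N/i)\le N$, because $N^N/N!\le e^N$. Therefore, by (2.5),

$$
\begin{aligned}
2EU_{q_0}&=\sum_{i\le N}\Big[\log(1+v_i)+\frac{1+n\theta_{i0}^2}{1+v_i}\Big]\\
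&\le(2q_0+2)N+N+\sum_{i\le N}i^{2q_0+1}\theta_{i0}^2\le(2q_0+3+Q)N.
\end{aligned}
$$

For the tail, $E|\log T|\le\|h''\|+\frac12\|h''\|^2\le\frac12+\|h''\|^2$. By (2.1), for every $q$,

$$EV_q\le\frac12+n\|\theta_0''\|^2+\sum_{i>N}v_i(q)\le\Big(\frac12+Q+\frac{v_N(q)}{2q}\Big)N.\tag{4.2}$$

Since $v_N(q_0)\le1$, the lemma holds with $C=q_0+2+3Q/2+1/(2q_0)$. □

**PROOF OF LEMMA 3.2.** Let $K=K_n=\min\{M_n,v_N(q_0/2)\}$. As $v_N(q_0/2)=nN^{-(q_0+1)}\to\infty$, we have $K\to\infty$. Take $n$ so large that $K\ge1$.

*Rough priors: $v_N(q)\ge K$.* Here $v_i\ge K$ for all $i\le N$, so (2.4) and (2.5) give

$$E\int L\,d\Pi_q=E\int H\,d\Pi_q\le K^{-N/2}.\tag{4.3}$$

*Smooth priors: $v_N(q)<K$.* Here $q>q_0/2$ by the choice of $K$. Thus $v_i<K$ for $i>N$, and $\sum_{i>N}v_i\le NK/q_0$ by (2.1). On $A_n$ we have $\|h\|^2>M_n^2n^{1/(2q_0+1)}\ge K^2N/2$, while $\|h''\|^2\le2QN+2n\|\theta''\|^2$ by (2.1). Consequently, on $A_n$,

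$$\frac{\|h'\|^2}{4}\ge\frac{\|h\|^2-\|h''\|^2}{8K}\ge\frac{KN}{16}-\frac{QN}{4}-\frac{n\|\theta''\|^2}{4K}.$$

By (2.3), monotone convergence and the inequality $(1-x)^{-1/2}\le e^x$ for $0\le x\le\frac12$,

$$\int\exp\Big[\frac{n\|\theta''\|^2}{4K}\Big]d\Pi_q=\prod_{i>N}\Big(1-\frac{v_i}{2K}\Big)^{-1/2}\le e^{N/(2q_0)}.$$

Combining these two displays with (2.4), we obtain

$$E\int_{A_n}L\,d\Pi_q\le\int_{A_n}e^{-\|h'\|^2/4}\,d\Pi_q\le\exp\Big[-\Big(\frac K{16}-\frac Q4-\frac1{2q_0}\Big)N\Big].$$

The lemma follows with $\omega_n=\min\{\frac12\log K_n,\ K_n/16-Q/4-1/(2q_0)\}$. □

This completes the proof of Theorem 3.1.

**REMARK 4.1.** The same estimates show that rough models are discarded. Fix $0<q_*<q_0$. For all $q\le q_*$, the bound (4.3) holds with $v_N(q_*)$ in place of $K$, and $v_N(q_*)\to\infty$. The argument for (3.2) then gives $E\,\Pi(q\le q_*\mid X)\to0$ uniformly over $\Theta_{q_0}(Q)$. Section 8 of Belitser and Ghosal (2003) states that this convergence is not uniform. The obstruction described there affects only their intermediate estimate (5.6).

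## 5. Continuous spectrum adaptation

Lemma 3.2 does not involve $\lambda$, so the atom at $q_0$ served only to bound the denominator. Any $q$ in

$$I_n=\{q>0:|q-q_0|\le1/\log n\}$$

serves equally well. The scale $1/\log n$ also appears in Knapik, Szabó, van der Vaart and van Zanten (2016).

**THEOREM 5.1.** *Let $q_0>0$, and let $\lambda$ be a probability measure on $(0,\infty)$ such that, for some $c>0$ and all large $n$,*

$$\lambda(I_n)\ge\exp\big[-cn^{1/(2q_0+1)}\big].\tag{5.1}$$

*Then (3.1) holds for every $Q>0$ and every sequence $M_n\to\infty$.*

**PROOF.** Take $n$ so large that $1/\log n\le q_0/2$, and let $q\in I_n$. Since $N\le n$, we have $e^{-2}\le v_i(q)/v_i(q_0)\le e^2$ for $i\le N$. For these $i$,

$$\log(1+v_i(q))\le2+\log(1+v_i(q_0)),\qquad\frac1{1+v_i(q)}\le\frac{e^2}{1+v_i(q_0)}.$$

Hence $U_q\le N+e^2U_{q_0}$ by (2.5). Also $EV_q\le(\frac12+Q+e^2/q_0)N$ by (4.2). It follows that $E(U_q+V_q)\le C_1N$ for all $q\in I_n$, where $C_1$ depends only on $q_0$ and $Q$.

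Put $\overline W=\lambda(I_n)^{-1}\int_{I_n}(U_q+V_q)\,d\lambda(q)$. Then $E\overline W\le C_1N$, and (4.1), Jensen's inequality and (5.1) give

$$\int L\,d\Pi\ge\lambda(I_n)e^{-\overline W}\ge e^{-cN-\overline W}.$$

As in (3.2), for all large $n$,

$$E\,\Pi(A_n\mid X)\le\frac{2C_1}{\omega_n}+e^{(c-\omega_n/2)N},$$

which tends to zero uniformly over $\Theta_{q_0}(Q)$. □

**REMARK 5.1.** If $\lambda$ has a density bounded away from zero near $q_0$, then $\lambda(I_n)$ is at least a multiple of $1/\log n$, and (5.1) holds. A positive continuous density on $(0,\infty)$ therefore gives the exact rate for every $q_0>0$, whatever its behavior at $0$ and $\infty$. Remark 7.2 of Belitser and Ghosal (2003) raised the possibility that the exact rate is lost without atoms. That it need not be lost was already known, for instance from the result of Agapiou and Savva (2024) for compactly supported densities. Theorem 5.1 shows that no condition on $\lambda$ away from $q_0$ is required.
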